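# Periodic Bandits and Handover Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic regret was introduced by Oh, Meetoo Appavoo and Gilbert to model wireless network selection. It compares a bandit algorithm with the best periodic schedule of arms, and it treats a change of network (a *handover*) as free. Charging for handovers is known to raise the regret against a fixed arm from $\sqrt T$ to about $T^{2/3}$. A periodic schedule, however, makes handovers of its own. We ask how much of this increase remains when both the algorithm and the schedule pay.

We answer this for every finite set of periodic schedules. Call two schedules *parallel* if they never share an arm and never hand over at the same step. The *lane number* $k$ is the largest number of pairwise parallel schedules in the set. With $K$ arms, period $P$, handover cost $\lambda\le 1/8$ and an oblivious adversary, we obtain regret
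$$O\Big(\sqrt{PKT\log K}+\big(\lambda (k-1)\log K\big)^{1/3}T^{2/3}\Big).$$
The second term is optimal within log-factors for every set of schedules, and it does not involve the period. When $k=1$, the minimax regret is $\Theta(\sqrt T)$ or $\Theta(\log T)$, and we determine which. For an unknown period of length at most $P$, it is $\widetilde\Theta\big(\sqrt{PKT}+(\lambda K)^{1/3}T^{2/3}\big)$.

## 1 Introduction

In the adversarial *multi-armed bandit* problem, a player repeatedly picks one of $K$ arms and sees only the loss of that arm. The EXP3 algorithm [2] does nearly as well as the best fixed arm, whatever the losses are. One application is wireless network selection, where the player is a mobile device and the arms are the networks within its reach.

A fixed network is a weak benchmark for a user with a daily routine. Oh, Meetoo Appavoo and Gilbert [1] therefore proposed competing with periodic schedules. Their algorithm, Periodic EXP4, has regret $O(\sqrt{PKT\log K})$ over $T$ steps against all schedules of period at most $P$.

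Periodic EXP4 draws a new network at every step, and on a real device each change of network interrupts the connection. The usual remedy is to hold each decision for a long block of steps [4]. Applied to EXP4 with handover cost $\lambda$, this gives a leading term of order $(\lambda PK\log K)^{1/3}T^{2/3}$. The exponent $2/3$ cannot be improved against fixed arms [5].

Yet a periodic routine can pay for its own exploration. Suppose a user has two networks at home and two others at the office. Every schedule hands over during the commute, so at that moment her device can drop one schedule and take up another at no extra cost. A user who stays at home never gets this chance. This suggests our question: *for a given set of periodic schedules, how much do handovers add to the regret?*

### 1.1 Contributions

We show that the answer is governed by one combinatorial quantity, the lane number $k$ of the set of schedules. If $k\ge2$, the minimax regret for long horizons is $(\lambda k)^{1/3}T^{2/3}$ within log-factors. The period and the number of schedules do not enter this rate, and $k$ can be much smaller than $K$. If $k=1$, we recover the bound that Periodic EXP4 has when handovers are free.

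We complete the classification with a third case. For certain sets of schedules, which we characterize, the minimax regret is $\Theta(\log T)$ even though the losses are adversarial.

Our algorithm, Splice, moves between two schedules at the step where exchanging their futures is cheapest. Its analysis uses a fact about Markov chains that may be useful elsewhere. On a graph with independence number $k$, every distribution has a reversible chain with fewer than $2k$ eigenvalues above $7/8$.

We also treat the main example of [1], in which the period is unknown and at most $P$. Here the costs of periodicity and of handovers add, giving $\widetilde\Theta\big(\sqrt{PKT}+(\lambda K)^{1/3}T^{2/3}\big)$.

Finally, we apply the results to user mobility. In the mobility scenario of [1], commuters face regret of order $\sqrt T$ and users at home face $T^{2/3}$. For a user circling a ring of cells, the exponent depends on whether the number of cells is odd or even.

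## 2 Related work

We first discuss bandits with switching costs, then periodic benchmarks, and then the tools that we borrow.

Against a fixed arm, blocking gives regret $O(K^{1/3}T^{2/3})$ for unit switching costs [4]. Dekel, Ding, Koren and Peres [5] proved a lower bound that matches within a log-factor, and Gan [6] recently determined the exact order. Fixed arms are the case $P=1$ of our problem, and we do not improve on these results there. Switching costs have also been studied with feedback graphs, where the domination number controls the $T^{2/3}$ term [7, 8]. That work varies the feedback and keeps the benchmark fixed, while we do the reverse. In network selection, Smart EXP3 [3] limits handovers by blocking and competes with a fixed network.

Periodic benchmarks without switching costs appear in [1] and, with stochastic rewards, in [11]. The closest work to ours concerns deterministic Markov decision processes with adversarial rewards, where a policy follows a cycle. Arora, Dekel and Tewari [9] obtain regret $\widetilde O(\sqrt T)$ against cycles of a given length through a given state. This corresponds to schedules that all share an arm at some step, which is one way to have $k=1$. For general cycles, Dekel and Hazan [10] obtain $O(T^{2/3})$. Both bounds hide factors polynomial in the size of the process. We know of no earlier bound that matches a lower bound for each set of schedules.

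Several parts of our algorithm are standard. We separate observation from switching by coin tosses, as in the blinded bandit [12], and we couple consecutive distributions, as in [13]. We use entropic mirror descent on marginals [14, 15], the flow representation of cycles [9], and the log-barrier [16]. Our Markov chain lemma uses the duality developed for the fastest mixing chain [17, 18] and for its higher eigenvalues [19].

## 3 Wireless Network Selection with Handovers

A device selects one network in each time slot and observes the quality of that network only. We measure quality by a loss in $[0,1]$, which is one minus the reward used in [1]. A handover wastes a small part of the slot, and we model this by an extra loss $\lambda\in(0,1/8]$.

The networks within reach may change as the user moves. A *mobility pattern* is a sequence of nonempty sets $A_t\subseteq[K]$ with $A_{t+P}=A_t$, known to the device. The natural benchmark is then the best daily plan that uses only available networks.

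Our algorithm only plays arms that some benchmark schedule plays at the same step, so it respects availability. Our lower bounds hold even for a player who may use every arm at every step.

## 4 Periodic Bandit Problem with Handover Costs

In this section, we define the regret and the quantities that determine it. We write $[K]=\{1,\dots,K\}$, and $\mathbf 1[\cdot]$ for an indicator. Throughout, $K,T\ge2$.

### 4.1 Periodic Regret

The adversary fixes losses $x_t(b)\in[0,1]$ in advance, for all $t\in[T]$ and $b\in[K]$. The player chooses a starting arm $a(0)$. At step $t$, she plays $a(t)$ and observes $x_t(a(t))$. The cost of a sequence $a$ over a set of steps $J$ is
$$C_J(a)=\sum_{t\in J}\Big(x_t(a(t))+\lambda\,\mathbf 1[a(t)\ne a(t-1)]\Big),\qquad C=C_{[T]}.$$

A *schedule* is a periodic map $\pi:\mathbb Z\to[K]$. It *has period* $P$ if $\pi(t+P)=\pi(t)$ for all $t$, and $P$ need not be minimal. For a finite set $\Pi$ of schedules, the regret is
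$$R_\Pi(T)=\mathbb E\,C(a)-\min_{\pi\in\Pi}C(\pi).$$
We write $R^*_\Pi(T)$ for its minimax value. For a distribution $\mu$ on $\Pi$, we write $C_J(\mu)$ for the mean of $C_J(\pi)$ under $\mu$.

This covers the benchmarks $\{\theta\circ f\}$ of [1] whenever the partition functions $f$ are periodic. Unlike [1], we need the adversary to be oblivious. An adaptive adversary could place loss $\lambda$ on the arm played last and so force linear regret against two fixed arms.

### 4.2 Lanes

Suppose two schedules exchange their futures at step $t$. Their total number of handovers changes by the *excess*
$$e_t(\pi,\sigma)=\mathbf 1[\pi(t-1)\ne\sigma(t)]+\mathbf 1[\sigma(t-1)\ne\pi(t)]-\mathbf 1[\pi(t-1)\ne\pi(t)]-\mathbf 1[\sigma(t-1)\ne\sigma(t)].$$

**Lemma 1.** *The excess $e_t$ is positive exactly when the schedules differ at both $t-1$ and $t$, and at most one of them hands over at step $t$. It is negative exactly when, at step $t$, one of them moves onto the arm that the other leaves.*

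*Proof.* If the schedules agree at $t-1$ or at $t$, the four terms cancel. Suppose they differ at both steps. If one of them stays on its arm, the first two indicators equal 1 and at most one of the last two does. If both hand over, then $e_t\le0$, with strict inequality exactly when one of the first two indicators is 0. ∎

Two schedules are *parallel* if $e_t>0$ for all $t$. By Lemma 1, this means that they never use the same arm at the same step and never hand over together. The *lane number* $k(\Pi)$ is the largest size of a pairwise parallel subset of $\Pi$. It lies between $1$ and $K$.

We call $\Pi$ *interlocked* if $|\Pi|\ge2$ and every two distinct schedules in $\Pi$ have $e_t<0$ for some $t$. An interlocked set has lane number 1. The pair $1,2,1,2,\dots$ and $2,1,2,1,\dots$ is an example.

## 5 The Splice Algorithm

We describe how the algorithm moves between schedules and how it learns, and then state its regret. In this section every schedule in $\Pi$ has a period of length at most $P$.

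### 5.1 Exploring by Splicing

Divide time into *days* of $P$ consecutive steps. Given schedules $\pi,\sigma$ and a day $I$, let $t^*$ be the first step of $I$ that minimizes $e_t(\pi,\sigma)$. The *splice from $\pi$ to $\sigma$* follows $\pi$ before $t^*$ and follows $\sigma$ from $t^*$ on. For a distribution $\mu$ on $\Pi$, let $p_t$ be the law of $\pi(t)$ when $\pi\sim\mu$.

**Lemma 2.** *Let $(\pi,\sigma)$ have the same law as $(\sigma,\pi)$, with marginal $\mu$. At each step $t\in I$, the splice from $\pi$ to $\sigma$ plays an arm with law $p_t$. Its expected cost on $I$ is*
$$C_I(\mu)+\frac\lambda2\,\mathbb E\min_{t\in I}e_t(\pi,\sigma).$$

*Proof.* The two opposite splices have the same law and use the same $t^*$. At each step they play $\pi(t)$ and $\sigma(t)$ in some order. Their costs sum to $C_I(\pi)+C_I(\sigma)+\lambda e_{t^*}(\pi,\sigma)$. ∎

Call a Markov kernel $Q$ on the support of $\mu$ *free* if it is reversible with respect to $\mu$, and $Q(\pi,\sigma)>0$ only when every day contains a step with $e_t(\pi,\sigma)\le0$. By Lemma 2, following a free kernel from stationarity costs nothing extra in expectation. The identity kernel is always free.

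> **Algorithm 1 (Splice).** Parameter $\rho\in(0,1/2]$.
>
> Initialize $\mu$ and a free kernel $Q$. Draw $\pi\sim\mu$ and start on arm $\pi(0)$. On each day, toss an independent coin.
>
> - With probability $1-\rho$, it is a *learning day*.
>   1. Draw $\sigma\sim Q(\pi,\cdot)$ and play the splice from $\pi$ to $\sigma$.
>   2. Store the observations and set $\pi\leftarrow\sigma$.
> - With probability $\rho$, it is a *reset day*.
>   1. Draw a fresh $\sigma\sim\mu$ and play the splice from $\pi$ to $\sigma$. Ignore the observations.
>   2. Compute a new distribution $\mu'$ from the stored observations, and clear them.
>   3. Let $t$ be the last step of the day. Given $\sigma(t)$, draw an arm $b$ from a maximal coupling of $p_t$ and $p'_t$. Draw $\pi\sim\mu'$ conditioned on $\pi(t)=b$.
>   4. Set $\mu\leftarrow\mu'$ and choose a free kernel $Q$ for it.

An *epoch* is a run of learning days, possibly empty, together with the reset day that ends it. The last epoch may be cut short by the horizon. The purpose of a reset day is to make the current schedule independent of the data used in the update.

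### 5.2 Updating the Distribution

Let $S$ be a set of integers in $(P/2,P]$ such that every schedule has a period in $S$. If all schedules have period $P$, we take $S=\{P\}$. Otherwise we take all integers in $(P/2,P]$, since every $\tau\le P$ has a multiple there. A schedule with several periods in $S$ is listed once for each.

Represent a schedule $\pi$, listed with period $\tau$, by a 0/1 vector $z(\pi)$. Its nonzero coordinates are $(\tau,r,\pi(r-1),\pi(r))$ for $r\in\mathbb Z_\tau$. Let $\mathcal Z$ be the convex hull of these vectors, and delete the coordinates that vanish on all of $\mathcal Z$. Put
$$\Psi(z)=\sum_i(z_i\ln z_i-z_i),\qquad D(z',z)=\sum_i\Big(z'_i\ln\frac{z'_i}{z_i}-z'_i+z_i\Big).$$

The algorithm keeps a point $z\in\mathcal Z$, initially the minimizer of $\Psi$, and chooses by a fixed rule a distribution $\mu$ with mean $z$. After an epoch whose learning days cover the steps $J$, it computes
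$$\hat x_t(b)=\frac{x_t(b)\,\mathbf 1[a(t)=b]}{p_t(b)},\qquad g(\tau,r,b',b)=\sum_{t\in J,\ t\equiv r\ (\mathrm{mod}\ \tau)}\big(\hat x_t(b)+\lambda\,\mathbf 1[b'\ne b]\big),$$
and moves to
$$\operatorname*{argmin}_{z'\in\mathcal Z}\ \eta\langle z',g\rangle+D(z',z).\tag{1}$$
These minimizers have positive coordinates, because $s\ln s$ has slope $-\infty$ at $0$. Hence $p_t(b)>0$ wherever it is used.

The reason that the period drops out of the $T^{2/3}$ term can be seen here. The range of $\Psi$ grows linearly in $P$, but an epoch of $L$ steps meets each residue only about $L/P$ times. These two factors cancel.

### 5.3 Choosing the Kernel

With the identity kernel, a long epoch samples just one of $K$ arms at each residue. A kernel that mixes quickly samples many of them. The next lemma says that only $O(k)$ directions need to mix slowly. It is proved in Appendix A.2.

**Lemma 3.** *Let $G$ be a finite graph with independence number at most $k$, and let $\mu$ be a positive distribution on its vertices. There is a $\mu$-reversible kernel $Q$, moving only along edges of $G$ or staying in place, whose eigenvalues lie in $[0,1]$ and fewer than $2k$ of which exceed $7/8$.*

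When all schedules have period $P$, we apply the lemma to the support of $\mu$, joining two schedules if they are not parallel. This graph has independence number at most $k(\Pi)$. The resulting kernel is free, because $e_t$ has period $P$. When the period is unknown, we use the identity kernel.

### 5.4 Memory and Running Time Costs

The set $\Pi$ need not be listed. Suppose it consists of all schedules of period at most $P$, or of all schedules of period $P$ that respect a mobility pattern. Consider the layered graph whose nodes record the period, the initial arm, the position and the current arm. It has $O(|S|PK^3)$ edges, and $\mathcal Z$ is a linear image of its polytope of unit flows.

Thus (1) is a convex program of polynomial size. Decomposing the flow into paths gives a distribution $\mu$ with $O(|S|PK^3)$ schedules in its support. The kernel of Lemma 3 is the solution of a semidefinite program on that support. These programs are solved once per epoch, and our analysis takes their solutions to be exact.

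### 5.5 Regret of Splice

We can now state the upper bounds. The first two are proved in Appendix A.3, which also gives the values of $\eta$ and $\rho$. All hidden constants in this subsection are absolute.

**Theorem 4.** *Let every schedule in $\Pi$ have period $P$, and let $k=k(\Pi)$. Then Splice has regret*
$$O\Big(\sqrt{PKT\log K}+\big(\lambda(k-1)\log K\big)^{1/3}T^{2/3}\Big).$$

**Theorem 5.** *Let every schedule in $\Pi$ have a period of length at most $P$. Then Splice has regret*
$$O\Big(\sqrt{PKT\log(PK)}+\big(\lambda K\log(PK)\big)^{1/3}T^{2/3}\Big).$$

For an interlocked set, a reset day saves handovers in expectation whenever $\mu$ is not a point mass. This saving pays for a constant learning rate. Appendix A.4 uses it to prove the following.

**Theorem 6.** *Let $\Pi$ be interlocked, with common period $P$. With a log-barrier update in place of (1), Splice has regret $O(P^2|\Pi|\lambda^{-1}\log T)$.*

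## 6 Lower Bounds

In this section, we give lower bounds that hold for each set of schedules, and then one that accounts for the term $\sqrt{PKT}$. Here $c_0$ is a sufficiently large absolute constant.

### 6.1 Lower Bounds for a Given Set of Schedules

The adversary can confine the player to a few chosen schedules by giving all other arms loss 1. It can also adjust the losses so as to cancel the handovers that those schedules make themselves. If the chosen schedules are pairwise parallel, what remains is an ordinary bandit problem with switching costs. The details are in Appendix A.5.

**Theorem 7.** *Let $|\Pi|\ge2$, let $P$ be a common period of $\Pi$, and let $k=k(\Pi)$.*

1. *If $k\ge2$ and $T\ge c_0k$, then $R^*_\Pi(T)=\Omega\big((\lambda k)^{1/3}T^{2/3}/\log T\big)$.*
2. *If $\Pi$ is not interlocked and $T\ge c_0P$, then $R^*_\Pi(T)=\Omega\big(\sqrt{T/P}\big)$.*
3. *If $T\ge c_0P$, then $R^*_\Pi(T)=\Omega\big(\log(T/P)\big)$.*

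### 6.2 Lower Bound in Terms of the Period

The bound $\Omega(\sqrt{PKT})$ of [1] does not carry over directly. In that construction the best schedule gains very little per step, and its handovers would erase the gain. We repair this in Appendix A.6 by making all the relevant choices pay equally for handovers.

Take residues modulo $P$ in $[P]$. Let $\Pi_0$ consist of the schedules of period $P$ that play arm 1 at every odd residue.

**Theorem 8.** *If $P\ge2$, $T\ge c_0PK$ and $\Pi\supseteq\Pi_0$, then $R^*_\Pi(T)=\Omega(\sqrt{PKT})$.*

### 6.3 Analysis of Bounds

Every finite set of schedules has a common period, so Theorems 4, 6 and 7 classify all such sets. The set of all schedules of period at most $P$ contains $\Pi_0$ and the $K$ constant schedules, so Theorems 5, 7 and 8 apply to it.

**Corollary 9.** *Fix $\lambda\in(0,1/8]$ and a finite set $\Pi$ of at least two schedules. As $T\to\infty$,*
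$$R^*_\Pi(T)=\begin{cases}\Theta(\log T)&\text{if $\Pi$ is interlocked,}\\[2pt] \Theta(\sqrt T)&\text{if $k(\Pi)=1$ and $\Pi$ is not interlocked,}\\[2pt] \widetilde\Theta\big((\lambda\,k(\Pi))^{1/3}\,T^{2/3}\big)&\text{if $k(\Pi)\ge2$.}\end{cases}$$
*For the set of all schedules of period at most $P$, with $P\ge2$ and any $T\ge c_0PK$,*
$$R^*_\Pi(T)=\widetilde\Theta\big(\sqrt{PKT}+(\lambda K)^{1/3}T^{2/3}\big).$$

In the first two cases the constants may depend on $\Pi$ and $\lambda$. In the third case, for large $T$, the upper and lower bounds differ by $O(\log T\cdot\log^{1/3}K)$ with an absolute constant.

Both terms of Theorem 4 are needed for every value of $k$. To see this, add the constant schedules on arms $1,\dots,k$ to $\Pi_0$. The resulting set has lane number exactly $k$, since it uses only $k$ arms at step 1.

## 7 Mobility of Users

We now apply the classification to a mobility pattern $(A_t)$ of period $P\ge2$ in which some $A_t$ has at least two networks. Let $\Pi_A$ be the set of schedules of period $P$ with $\pi(t)\in A_t$ for all $t$.

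Two schedules that differ at a single residue have $e_t=0$ at every step, so $\Pi_A$ is not interlocked. Networks that are always available give parallel schedules. Conversely, pairwise parallel schedules occupy distinct networks, and all but at most one of them stay in place at each step. This gives the following.

**Corollary 10.** *The minimax regret for $\Pi_A$ is $\Theta(\sqrt T)$ if its lane number $k$ is 1, and $\widetilde\Theta((\lambda k)^{1/3}T^{2/3})$ otherwise. Moreover,*
$$\Big|\bigcap_tA_t\Big|\ \le\ k\ \le\ \min_t\ \min\big\{|A_t|,\ 1+|A_{t-1}\cap A_t|\big\}.$$

The examples below each concern one device facing oblivious losses.

1. **Commuting.** In the mobility scenario of [1], fifteen devices leave a subset of $\{1,2,3\}$ for $\{4,5\}$ each morning. They have $k=1$, and hence regret $O(\sqrt{PKT\log K})$. The other five devices always see $\{1,2,3\}$. They have $k=3$, and hence minimax regret $\widetilde\Theta(T^{2/3})$.

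2. **Cellular coverage.** Give one of these commuters an additional network that is available everywhere. Then $k=2$, so the rate rises to $T^{2/3}$. The lane number stays at 2 however many WiFi networks are added at each separate location.

3. **A ring of cells.** Let $K=P\ge3$ and $A_t=\{t,t+1\}$ modulo $P$. Two parallel schedules must occupy both networks at every step. At step $t$, the one on network $t-1$ has to leave. The other must then stay on $t$, and the first must move to $t+1$. So $\pi(t)-t$ alternates between 0 and 1 for each of them, which is compatible with period $P$ exactly when $P$ is even. The minimax regret is $\widetilde\Theta(T^{2/3})$ on even rings and $\Theta(\sqrt T)$ on odd rings.

## 8 Conclusion

We have determined the growth rate of periodic regret with handover costs for every finite set of schedules, within log-factors in the $T^{2/3}$ case. The lane number decides whether a $T^{2/3}$ term is present and how large it is.

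Our lower bounds use $\lambda\le1/8$ to keep the player on chosen schedules. With much larger costs, some schedules can never be optimal, and the classification would have to account for this. Costs that depend on the pair of networks, and several devices that react to one another, are also left open.

## A Appendix: Theoretical Results and Proofs

### A.1 Reduction to Learning Days

For the upper bounds we may assume that $P$ divides $T$. Appending fewer than $P$ steps with zero losses lowers the regret by at most $\lambda P$. If $T<P$, the trivial bound $2T$ suffices.

Let epoch $j$ have distribution $\mu_j$, kernel $Q_j$, and $M_j$ learning days covering the steps $J_j$. Call it *complete* if it ends with a reset day $I$, and in that case put
$$\xi_j=\frac\lambda2\,\mathbb E_{\pi,\sigma\sim\mu_j}\min_{t\in I}e_t(\pi,\sigma)\ \le\ \lambda,$$
where $\pi$ and $\sigma$ are independent. After an incomplete epoch, we perform one more update for the sake of the analysis. Let $\delta_j$ be the total variation distance between the arm laws of $\mu_j$ and $\mu_{j+1}$ at the last step of epoch $j$.

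Let $\mathcal H_j$ be generated by all the daily coins and by everything that happens before the reset day of epoch $j-1$. For $j=1$ it contains only the coins. It determines $\mu_j$, $Q_j$ and $J_j$.

**Lemma 11.** *The following hold for any update rule.*

1. *Given $\mathcal H_j$, the schedules $\pi_0,\dots,\pi_{M_j}$ held at the start of epoch $j$ and after each of its learning days form a stationary Markov chain with law $\mu_j$ and kernel $Q_j$. For $t\in J_j$, the arm $a(t)$ has law $p_t$.*
2. *For every fixed distribution $\nu$ on $\Pi$,*
$$\mathbb E\,C(a)-C(\nu)\le\frac1{1-\rho}\,\mathbb E\sum_j\Big(C_{J_j}(\mu_j)-C_{J_j}(\nu)+\lambda\delta_j\Big)+\mathbb E\sum_{j\text{ complete}}\xi_j.$$
3. $\mathbb E\sum_jM_j^2\le 2T/(\rho P)$.

*Proof.* (1) For $j=1$, we have $\pi_0\sim\mu_1$ by construction. For $j>1$, the schedule $\sigma$ of the preceding reset day is drawn with fresh randomness, so it has law $\mu_{j-1}$ given $\mathcal H_j$. The coupling therefore produces $\pi_0\sim\mu_j$, and it changes the arm with probability $\delta_{j-1}$. By reversibility, the chain is stationary and each consecutive pair is exchangeable. Lemma 2 gives the law of $a(t)$.

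(2) By part 1 and Lemma 2, the splice on a learning day $I$ of epoch $j$ has conditional expected cost at most $C_I(\mu_j)$, since $Q_j$ is free. On the reset day, the two schedules are independent with law $\mu_j$ given $\mathcal H_j$, so that cost is $C_I(\mu_j)+\xi_j$. The player's cost exceeds that of the splices by at most $\lambda$ each time the coupling changes the arm. This adds at most $\lambda\,\mathbb E\sum_j\delta_j$.

For a day $I$, let $\Gamma_I=C_I(\mu)-C_I(\nu)$, where $\mu$ is the distribution in force when the day begins. This quantity is determined before the day's coin is tossed. Hence
$$\mathbb E\big[\Gamma_I\,\mathbf 1[I\text{ is a learning day}]\big]=(1-\rho)\,\mathbb E\,\Gamma_I.$$
Sum over days and use $\delta_j\ge0$.

(3) The sum counts ordered pairs of learning days in a common epoch. Two days at distance $d$ form such a pair with probability $(1-\rho)^{d+1}$. There are $T/P$ days, and $\sum_{d\in\mathbb Z}(1-\rho)^{|d|}\le2/\rho$. ∎

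### A.2 Proof of Lemma 3

If $G$ has fewer than $2k$ vertices, take the identity kernel. Otherwise, let $\mathcal W$ be the set of nonnegative edge weights with $\sum_jw_{ij}\le\mu_i$ for every vertex $i$. For $w\in\mathcal W$, define a self-adjoint operator on $L^2(\mu)$ by
$$(L_w\psi)(i)=\frac1{\mu_i}\sum_jw_{ij}\big(\psi(i)-\psi(j)\big).$$
Then
$$0\le\langle\psi,L_w\psi\rangle=\sum_{\{i,j\}}w_{ij}\big(\psi(i)-\psi(j)\big)^2\le2\|\psi\|^2.$$
So $Q=\mathrm{Id}-L_w/2$ is a reversible kernel on $G$ with eigenvalues in $[0,1]$.

It suffices to find $w$ for which the $2k$ smallest eigenvalues of $L_w$ sum to at least $k/2$. The largest of these is then at least $1/4$, which gives the lemma.

By Ky Fan's principle, this sum equals $\min_Y\operatorname{tr}(L_wY)$, taken over self-adjoint $Y$ with $0\preceq Y\preceq\mathrm{Id}$ and $\operatorname{tr}Y=2k$. The trace is bilinear in $(w,Y)$, and both sets are compact and convex. By the minimax theorem, we only need to show that $\max_{w}\operatorname{tr}(L_wY)\ge k/2$ for each fixed $Y$.

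Write $Y=\sum_\ell\langle\psi_\ell,\cdot\rangle\psi_\ell$, and put $d_{ij}=\sum_\ell(\psi_\ell(i)-\psi_\ell(j))^2$. Linear programming duality gives
$$\max_{w\in\mathcal W}\operatorname{tr}(L_wY)=\max_{w\in\mathcal W}\sum_{\{i,j\}}w_{ij}d_{ij}=\sum_i\mu_ih_i$$
for some $h\ge0$ that satisfies $h_i+h_j\ge d_{ij}$ on every edge.

Scan the vertices in nondecreasing order of $h$. If $i$ is adjacent to an earlier center, let $c(i)$ be such a center. Otherwise, make $i$ a center and put $c(i)=i$. The centers form an independent set, so there are at most $k$ of them. In both cases $d_{i,c(i)}\le2h_i$.

Let $E$ be the orthogonal projection onto the functions that are constant on each fiber of $c$. It has rank at most $k$, and its range contains every $\psi_\ell\circ c$. Therefore
$$2\sum_i\mu_ih_i\ \ge\ \sum_\ell\|\psi_\ell-\psi_\ell\circ c\|^2\ \ge\ \sum_\ell\|\psi_\ell-E\psi_\ell\|^2\ =\ \operatorname{tr}Y-\operatorname{tr}(EY)\ \ge\ 2k-k.\qquad∎$$

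### A.3 Proofs of Theorems 4 and 5

Let $z_j$ and $g_j$ be the point and the estimate of epoch $j$. Fix $\pi^*\in\Pi$, and put
$$z^*=z(\pi^*),\qquad\Lambda=\ln(3|S|K^2),\qquad V_j=\sum_iz_{j,i}\,g_{j,i}^2.$$

**The mirror descent bound.** For $z\in\mathcal Z$, the mass $q_\tau=\sum_{b',b}z(\tau,r,b',b)$ does not depend on $r$, and $\sum_\tau q_\tau=1$. Hence
$$0\le-\Psi(z)\le\sum_\tau\tau q_\tau\Big(1+\ln\frac{K^2}{q_\tau}\Big)\le P\Lambda.$$
Since $z_1$ minimizes $\Psi$, we get $D(z^*,z_1)\le\Psi(z^*)-\Psi(z_1)\le P\Lambda$.

Write $D_j=D(z_{j+1},z_j)$. The optimality condition of (1) gives
$$\langle z_j-z^*,g_j\rangle\le\frac{D(z^*,z_j)-D(z^*,z_{j+1})}\eta+\langle z_j-z_{j+1},g_j\rangle-\frac{D_j}\eta.$$
We use the last term in two halves. Maximizing over each coordinate of $z_{j+1}$ separately, and using $g_j\ge0$,
$$\langle z_j-z_{j+1},g_j\rangle-\frac{D_j}{2\eta}\le\sum_i\frac{z_{j,i}}{2\eta}\big(e^{-2\eta g_{j,i}}-1+2\eta g_{j,i}\big)\le\eta V_j.$$
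For a fixed step $t$, the coordinates $(\tau,t\bmod\tau,b',b)$ of a point of $\mathcal Z$ form a probability vector with marginal $p_t$. Every summand of $D$ is nonnegative, so Pinsker's inequality gives $\delta_j\le\sqrt{D_j/2}$. Thus $\lambda\delta_j-D_j/(2\eta)\le\eta\lambda^2/4\le\eta$. Summing over at most $T$ epochs,
$$\sum_j\big(\langle z_j-z^*,g_j\rangle+\lambda\delta_j\big)\le\frac{P\Lambda}\eta+\eta T+\eta\sum_jV_j.\tag{2}$$
By Lemma 11(1), the estimates are unbiased, so
$$\mathbb E[\langle z_j-z^*,g_j\rangle\mid\mathcal H_j]=C_{J_j}(\mu_j)-C_{J_j}(\pi^*).$$

**The variance.** Put $\kappa=k$ for Theorem 4 and $\kappa=K$ for Theorem 5. We claim that
$$\mathbb E[V_j\mid\mathcal H_j]\le65\,\kappa PM_j^2+240\,KPM_j.\tag{3}$$
Condition on $\mathcal H_j$ and drop the index $j$. If $M=0$ then $V=0$, so assume $M\ge1$.

For Theorem 5, $J$ is an interval of $MP$ steps and each $\tau$ exceeds $P/2$. So each coordinate of $g$ is a sum of at most $2M$ terms. By Cauchy–Schwarz,
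$$V\le2M\sum_{t\in J}\Big(2\sum_bp_t(b)\hat x_t(b)^2+2\lambda^2\Big).$$
The sum over $b$ has expectation at most $K$. Hence $\mathbb EV\le6KPM^2$.

For Theorem 4, let $X_{r,b}$ be the sum of $\hat x_t(b)$ over $t\in J$ with $t\equiv r\pmod P$. Then
$$V\le2\sum_r\sum_bp_r(b)X_{r,b}^2+2\lambda^2PM^2.$$
Fix $r$. For the arms with $p_r(b)>0$, the functions $\phi_b(\pi)=\mathbf 1[\pi(r)=b]/\sqrt{p_r(b)}$ are orthonormal in $L^2(\mu)$. On the $n$-th learning day, the arm played at residue $r$ is $\pi_{n-1}(r)$ or $\pi_n(r)$. Therefore
$$p_r(b)X_{r,b}^2\le4\Big(\sum_{n=0}^M\phi_b(\pi_n)\Big)^2.$$
By Lemma 3, there is an orthogonal projection $E'$ of rank less than $2k$ such that $Q^d\preceq E'+(7/8)^d\,\mathrm{Id}$ for all $d\ge0$. Orthonormality then gives
$$\sum_b\langle\phi_b,Q^d\phi_b\rangle\le2k+K(7/8)^d.$$
The chain is stationary and $\sum_{d\in\mathbb Z}(7/8)^{|d|}=15$, so
$$\mathbb E\sum_bp_r(b)X_{r,b}^2\le4\sum_{n,n'=0}^M\sum_b\langle\phi_b,Q^{|n-n'|}\phi_b\rangle\le8k(M+1)^2+60K(M+1)\le32kM^2+120KM.$$
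Summing over the $P$ residues proves (3).

**Choice of parameters.** By (3), Lemma 11(3) and $\sum_jM_j\le T/P$,
$$T+\mathbb E\sum_jV_j\ \le\ U:=T\,(130\,\kappa/\rho+241\,K).$$
Take $\eta=\sqrt{P\Lambda/U}$. Then Lemma 11(2) and (2) give
$$R_\Pi(T)\le4\sqrt{P\Lambda U}+\mathbb E\sum_{j\text{ complete}}\xi_j.$$

If $k=1$ in Theorem 4, no two schedules are parallel, so every $\xi_j\le0$. Taking $\rho=1/2$ gives regret $O(\sqrt{PKT\Lambda})$.

In all other cases, the last term is at most $\lambda\rho T/P$. Take
$$\rho=\min\Big\{\frac12,\ P\Big(\frac{\kappa\Lambda}{\lambda^2T}\Big)^{1/3}\Big\}.$$
Then $\lambda\rho T/P\le(\lambda\kappa\Lambda)^{1/3}T^{2/3}$, and
$$P\Lambda T\kappa/\rho\le2PKT\Lambda+(\lambda\kappa\Lambda)^{2/3}T^{4/3}.$$
The regret is therefore $O\big(\sqrt{PKT\Lambda}+(\lambda\kappa\Lambda)^{1/3}T^{2/3}\big)$. For Theorem 4, use $|S|=1$ and $k\le2(k-1)$. For Theorem 5, use $|S|\le P$. ∎

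### A.4 Proof of Theorem 6

Use the identity kernel, $\rho=1/2$ and $\eta=\lambda/(72P^2)$, and let $\mu_1$ be uniform on $\Pi$.

During the learning days of an epoch, the player follows a single schedule $i\sim\mu$ and observes its cost $G=C_J(i)\le\frac98PM$. Put $g(i)=G/\mu(i)$, and $g(\ell)=0$ for the other schedules $\ell$. By Lemma 11(1), this is an unbiased estimate of the vector of costs. The new distribution $\mu'$ minimizes $\eta\langle\mu',g\rangle+B(\mu',\mu)$ over the simplex, where
$$B(\mu',\mu)=\sum_\ell\Big(\frac{\mu'(\ell)}{\mu(\ell)}-1-\ln\frac{\mu'(\ell)}{\mu(\ell)}\Big).$$
For every positive distribution $\nu$, optimality gives
$$\langle\mu-\nu,g\rangle\le\frac{B(\nu,\mu)-B(\nu,\mu')}\eta+\langle\mu-\mu',g\rangle.\tag{4}$$

**The size of one update.** We have $1/\mu'(\ell)=1/\mu(\ell)+\eta g(\ell)-\beta$ for a multiplier $\beta$. Here $0\le\beta\le\eta G/\mu(i)$, since otherwise all coordinates would move strictly in the same direction. So only coordinate $i$ can decrease, and $d=\mu(i)-\mu'(i)$ is the total variation distance between $\mu$ and $\mu'$. In particular $\delta\le d$.

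From $\beta\ge0$ we get $\mu'(i)\ge\mu(i)/(1+\eta G)$, and so $d\le\eta G\mu(i)$. From the upper bound on $\beta$ we get
$$d=\sum_{\ell\ne i}\beta\,\mu(\ell)\mu'(\ell)\le\eta G\,\frac{1-\mu(i)}{\mu(i)}.$$
Use the first bound when $\mu(i)\le1/2$ and the second otherwise. In both cases $d/\mu(i)\le4\eta G(1-\mu(i))$. Hence
$$\langle\mu-\mu',g\rangle+\lambda\delta\le(G+\lambda)\frac d{\mu(i)}\le6\eta P^2M^2\,(1-\mu(i)).$$
In epoch $j$, the right side has conditional expectation $6\eta P^2M_j^2\Delta_j$, where $\Delta_j=1-\sum_\ell\mu_j(\ell)^2$.

**The saving on reset days.** Two independent draws from $\mu_j$ are distinct with probability $\Delta_j$. Since $\Pi$ is interlocked, distinct schedules have $e_t\le-1$ at some step of every day. Thus $\xi_j\le-\lambda\Delta_j/2$.

Let $\nu$ put weight $1-1/T$ on the best schedule and spread the remaining weight uniformly. Then $B(\nu,\mu_1)\le|\Pi|\ln T$ and $C(\nu)\le\min_\pi C(\pi)+2$. At most one epoch is incomplete, so Lemma 11(2) and (4) give
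$$R_\Pi(T)\le\frac{2|\Pi|\ln T}\eta+3+\mathbb E\sum_j\Big(12\eta P^2M_j^2-\frac\lambda2\Big)\Delta_j.$$
Now condition only on the past at the start of epoch $j$, which determines $\Delta_j$. Then $M_j$ is dominated by the number of failures before the first success of a fair coin, whose second moment is 3. Since $36\eta P^2=\lambda/2$, the last expectation is at most zero. ∎

### A.5 Proof of Theorem 7

We use two known lower bounds, both for oblivious losses in $[0,1]$ and regret against a fixed arm.

- With $k\ge2$ arms, switching cost $\lambda\in(0,1]$ and $T\ge\max\{k,6\}$, the minimax regret is $\Omega((\lambda k)^{1/3}T^{2/3}/\log T)$. This is [5, Theorem 2] with its extension to arbitrary costs in [5, Section 5]. That paper also charges for the first step, which changes the regret by $\lambda$.
- With two arms, $n$ steps and no switching cost, the minimax regret is $\Omega(\sqrt n)$ [2, Theorem 5.1].

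The next lemma embeds these games in ours.

**Lemma 12.** *Let $\pi_1,\dots,\pi_m\in\Pi$ and $\gamma\ge0$. Suppose there are functions $u_t,v_t:[K]\to[0,1]$ and reals $s_t$ such that, for all $t,i,j$,*
$$\mathbf 1[\pi_i(t-1)\ne\pi_j(t)]\ \ge\ s_t+u_t(\pi_i(t-1))+v_t(\pi_j(t))+\gamma\,\mathbf 1[i\ne j],\tag{5}$$
*with equality when $i=j$. Let $R'$ be the minimax regret of the $m$-armed game with switching cost $2\gamma\lambda$, where the losses $y_t\in[0,1]^m$ must satisfy $y_t(i)=y_t(j)$ whenever $\pi_i(t)=\pi_j(t)$. Then $R^*_\Pi(T)\ge R'/2-3\lambda$.*

*Proof.* Given $y$, define
$$x_t(b)=\begin{cases}\lambda\big(2-v_t(b)-u_{t+1}(b)\big)+y_t(i)/2&\text{if }b=\pi_i(t)\text{ for some }i,\\ 1&\text{otherwise.}\end{cases}$$
The first expression is well defined and lies in $[0,3/4]$.

A player for $\Pi$ yields a player for the $m$-armed game. If $a(t)=\pi_i(t)$ for some $i$, the new player plays such an index $i_t=i$. Otherwise she plays $i_t=1$. In both cases she can compute $x_t(a(t))$ and pass it back.

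Put $i_0=i_1$ and $\bar a(t)=\pi_{i_t}(t)$. At a step $t\ge1$ where $a$ and $\bar a$ differ, replacing $a(t)$ by $\bar a(t)$ saves at least $1/4$ in loss and adds at most $2\lambda\le1/4$ in handovers. Replacing $a(0)$ adds at most $\lambda$. Hence $C(\bar a)\le C(a)+\lambda$.

Now apply (5) to $\bar a$. The terms $v_t$ cancel and the terms $u_t$ telescope, giving
$$C(\bar a)\ge\lambda\sum_t(2+s_t)+\lambda\big(u_1(\bar a(0))-u_{T+1}(\bar a(T))\big)+\frac12\sum_t\Big(y_t(i_t)+2\gamma\lambda\,\mathbf 1[i_t\ne i_{t-1}]\Big).$$
For each schedule $\pi_i$, the same formula holds with equality and with $i_t\equiv i$. The first term is common to all sequences, and the second lies in $[-\lambda,\lambda]$. Subtracting proves the lemma. ∎

**Part 1.** Take $k$ pairwise parallel schedules, and let $h_t(i)=\mathbf 1[\pi_i(t-1)\ne\pi_i(t)]$. For $i\ne j$, one of the two schedules stays in place and they share no arm. So the left side of (5) is 1, while $h_t(i)+h_t(j)\le1$. Thus (5) holds with
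$$u_t(\pi_i(t-1))=v_t(\pi_i(t))=h_t(i)/2,\qquad s_t=0,\qquad\gamma=1/2,$$
and with $u_t,v_t$ equal to zero on other arms. The losses $y$ are unrestricted and the switching cost is $\lambda$, so the bound of [5] applies. The additive $O(\lambda)$ is absorbed when $c_0$ is large.

**Part 2.** There are distinct $\pi_1,\pi_2\in\Pi$ with $e_t\ge0$ for all $t$. Fix $t$, and let $c_{ij}$ denote the left side of (5). Put
$$u_t(b)=\frac12\sum_{j=1}^2\mathbf 1[b\ne\pi_j(t)],\qquad v_t(b)=\frac12\sum_{i=1}^2\mathbf 1[\pi_i(t-1)\ne b],\qquad s_t=-\frac{c_{12}+c_{21}}2.$$
Then $c_{ij}-u_t(\pi_i(t-1))-v_t(\pi_j(t))$ equals $s_t$ when $i=j$, and $s_t+e_t/2$ when $i\ne j$. So (5) holds with $\gamma=0$.

The schedules differ at $n\ge\lfloor T/P\rfloor$ steps. Setting $y_t=0$ at the other steps leaves a two-armed game of length $n$. Hence $R'=\Omega(\sqrt n)$.

**Part 3.** Take distinct $\pi_1,\pi_2\in\Pi$, which differ at $n\ge\lfloor T/P\rfloor$ steps. We define two environments.

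- Where the schedules agree, their common arm has loss 0.
- Where they differ, arm $\pi_1(t)$ has loss $1/2$. Arm $\pi_2(t)$ has an independent Bernoulli loss, with mean $7/8$ in environment 1 and mean $1/8$ in environment 2.
- All other arms have loss 1.

In environment $i$, each step with $a(t)\ne\pi_i(t)$ costs at least $3/8$ more in expected loss and saves at most $2\lambda\le1/4$ in handovers. The choice of $a(0)$ saves at most $\lambda$. So a player with worst-case regret $R$ deviates from $\pi_i$ at most $r=8R+1$ times in expectation.

Let $N$ count her plays of $\pi_2(t)$ at the $n$ steps where the schedules differ. Then $\mathbb E_1N\le r$ and $\mathbb E_2(n-N)\le r$. The relative entropy between her histories in the two environments is $\frac34\ln7\cdot\mathbb E_1N\le2r$ [20, Lemma 15.1].

The Bretagnolle–Huber inequality [20, Theorem 14.2] states that $\Pr_1(A)+\Pr_2(A^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$. Together with Markov's inequality, it gives
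$$\frac{4r}n\ \ge\ \Pr\nolimits_1(N\ge n/2)+\Pr\nolimits_2(N<n/2)\ \ge\ \frac12e^{-2r}.$$
Hence $r=\Omega(\log n)$. ∎

### A.6 Proof of Theorem 8

We use the single-partition bound of [1, Theorem 2]. Suppose the steps are divided among labels, and label $\ell$ has $T_\ell\ge K/(4\ln\frac43)$ steps. Without switching costs, the minimax regret against the best choice of one arm per label is $\Omega\big(\sum_\ell\sqrt{KT_\ell}\big)$. The adversary in its proof is oblivious.

Call a step *open* if its residue in $[P]$ is even. No two open steps are adjacent. At the other steps, give arm 1 loss 0 and every other arm loss 1. At an open step, given $y_t\in[0,1]^K$, put
$$x_t(b)=y_t(b)/2+2\lambda\,\mathbf 1[b=1].$$

Changing the player's arm to 1 at a step $t\ge1$ that is not open saves 1 and adds at most $2\lambda$. These steps reveal nothing about $y$, so we may assume that she always plays arm 1 there.

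An open step $t<T$, together with its two adjacent transitions, then costs exactly $y_t(b)/2+2\lambda$ for every arm $b$. The same holds for the schedules in $\Pi_0$. So her regret against $\Pi_0$ is at least half of her regret on $y$ against the best arm for each even residue, minus $2\lambda$ for the two ends of the horizon.

There are $\lfloor P/2\rfloor$ even residues, each with at least $\lfloor T/P\rfloor\ge K$ steps. The bound of [1] gives regret $\Omega(\sqrt{PKT})$, and enlarging $\Pi_0$ to $\Pi$ can only increase the regret. ∎
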